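# A Square-Root Size Embedding of Linear and Semidefinite Systems into the Doubly Nonnegative Cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *doubly nonnegative cone* (DNN cone) consists of the positive semidefinite matrices with nonnegative entries. For matrices of order $N$, its symmetric cone representation adds about $N^2$ variables and equations. Matsukawa and Yoshise proposed to avoid this growth by using a barrier function on the cone itself. We study how much any direct method can gain.

Consider a system of integer linear equations in one positive semidefinite matrix of order $n$ and $p$ nonnegative variables. Let its size $\sigma$ count $n^2+p$ and the digits of the nonzero data. In nearly linear time we construct an unweighted graph on $O(\sqrt{\sigma\log\sigma})$ vertices whose DNN stable set relaxation, which has a single equality constraint, encodes the system. If the system is feasible and all its solutions have entries at most one, its solution set is a linear image of the optimal set of the relaxation. The number of vertices is best possible for maps that read each nonnegative variable from one matrix entry, with a common factor.

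It follows that, for methods with polylogarithmic dependence on the accuracy, this relaxation has the same worst-case complexity exponent in $N^2$ as approximate solution of general such systems, with entries bounded by one, has in $\sigma$. We also show that one Newton direction of the DNN barrier, at a suitable point and with relative error $1/2$, solves a consistent sparse integer linear system with a known solution bound to any prescribed accuracy.

## 1 Introduction

This paper is concerned with the conic system

$$
\langle A_i,X\rangle+\langle a_i,x\rangle=b_i\quad(i=1,\dots,m),\qquad X\in\mathcal S^n_+,\quad x\in\mathbb R^p_+, \tag{1}
$$

where $\mathcal S^n_+$ is the semidefinite cone, $n\ge1$, $p\ge0$, the data are integers, and every equation has a nonzero datum. The *size* of (1) is

$$
\sigma:=2+n^2+p+(\text{total number of binary digits of the nonzero data}).
$$

A solution with $X_{ii}\le1$ and $x_j\le1$ for all $i,j$ is called a *unit solution*. Any known bound on a solution can be reduced to this one by scaling. With $M_i$ the largest absolute value of a datum in equation $i$, we put

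$$
\operatorname{res}(X,x):=\max_i\,|\langle A_i,X\rangle+\langle a_i,x\rangle-b_i|/M_i .
$$

We compare (1) with a very special problem over the DNN cone $\mathcal D^N:=\mathcal S^N_+\cap\mathbb R^{N\times N}_+$. For a graph $G$ on $N$ vertices with adjacency matrix $A_G$, it is

$$
\begin{array}{ll}
\text{Minimize}&\langle I+2A_G,W\rangle\\
\text{subject to}&\langle J,W\rangle=1,\quad W\in\mathcal D^N,
\end{array}\tag{2}
$$

where $J$ is the all-ones matrix. This is the DNN relaxation of the stable set problem. Its optimal value $\mu(G)$ is the reciprocal of Schrijver's number $\vartheta'(G)$ [13]. De Klerk and Pasechnik [4] show this with $A_G$ in place of $2A_G$. The value is the same, because it is attained by a matrix that vanishes on the edges.

The usual way to solve a DNN problem is to duplicate the matrix variable, which gives a system (1) with $n=N$ and about $N^2$ nonnegative variables and equations. Yoshise and Matsukawa [14] found that DNN relaxations of quadratic assignment problems are very tight, but that this representation makes them too expensive. In [10] they developed a Phase I algorithm that works directly with the barrier

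$$
f(W):=-\log\det W-\sum_{i,j}\log W_{ij} \tag{3}
$$

and avoids the dual cone $(\mathcal D^N)^*$, for which they had no easy membership test. Their work raises a basic question: is the quadratic growth an artifact of the representation, or does it belong to the cone? Problem (2) is the natural test case. Apart from the entrywise sign conditions it has one constraint, and over $\mathcal S^N_+$ a problem with one constraint reduces to an eigenvalue computation.

We show that the growth belongs to the cone, in the following sense.

(a) Every system (1) is encoded, in nearly linear time, by a problem (2) with $N=O(\sqrt{\sigma\log\sigma})$. Unit solutions lift to optimal solutions, and matrices whose value is close to a known lower bound project to points of small residual (Theorem 4.6). The order of $N$ is optimal for projections of the kind we use (Proposition 4.8).

(b) Up to polylogarithmic factors in the size and the accuracy, (2) can be solved in $N^{2\gamma}$ operations if and only if, in $\sigma^\gamma$ operations, one can approximately solve (1) or rule out a unit solution. This holds for every $\gamma\ge1$ (Theorem 5.1).

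(c) One approximate membership test in $(\mathcal D^N)^*$ distinguishes systems with a unit solution from systems with no approximate solution (Corollary 5.2).

(d) One inexact Newton direction of (3), at a point that we construct, solves a consistent sparse integer linear system of size $\sigma$ with a known solution bound (Theorem 5.3).

The complexity statements are worst-case reductions. They are not unconditional lower bounds on running time.

Universality theorems are well known in linear optimization. De Loera and Onn [5] represent every rational polytope as a three-way transportation polytope. Průša and Werner [11] reduce general linear programs, in nearly linear time, to linear relaxations of combinatorial problems. Kyng and Zhang [8] prove similar results for structured linear equations. In the semidefinite setting, Bhardwaj, Chen and Narayanan [3] recently encoded exact semidefinite feasibility, in polynomial time, in the optimal face of the Max-Cut relaxation of an unweighted graph.

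A polynomial reduction, even one with $N=O(\sigma)$, would not answer the question above. We need $N$ close to $\sqrt\sigma$, so that each vertex serves about $\sqrt\sigma$ variables and equations. The semidefinite cone admits no such compression, since a polytope of dimension $p$ has no semidefinite representation of order less than $p+1$ [7]. We obtain it by storing the variables in an off-diagonal block of a Gram matrix and letting the edges of $G$ operate a permutation network on that block.

Section 2 relates problem (2) to configurations of vectors. Section 3 describes the embedding, and Section 4 analyzes it. The consequences for complexity are derived in Section 5, and Section 6 lists some open questions.

Throughout, the constants in $O(\cdot)$ are absolute, and $\tilde O(\sigma)$ means $\sigma(\log\sigma)^{O(1)}$. We count arithmetic operations and comparisons. The nonzero data of (1) are given as a list, in binary.

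## 2 Basic properties of vector configurations

The following notion is a form of the contextuality scenarios of [1]. The graph attached to it follows the construction of [6].

**Definition 2.1.** A *configuration* consists of

- a finite set of *labels*,
- a family of *blocks*, which are nonempty sets of at most five labels that together cover all labels, and
- a set of *orthogonal pairs* of distinct labels, which includes every pair contained in a block.

For $\eta\ge0$, an *$\eta$-realization* consists of a unit vector $e$ and, for each label, a vector of norm at most $2$, denoted by the same symbol, such that

$$
\Big\|\sum_{v\in C}v-e\Big\|\le\eta\ \text{ for every block }C,\qquad |\langle v,w\rangle|\le\eta\ \text{ for every orthogonal pair }\{v,w\}.
$$

A $0$-realization in which all inner products between labels are nonnegative is a *nonnegative realization*.

The *graph of a configuration* has a vertex $(C,v)$ for each block $C$ and each $v\in C$. Vertices $(C,v)$ and $(C',w)$ are adjacent when $\{v,w\}$ is an orthogonal pair. If there are $k$ blocks, the graph has at most $5k$ vertices. For each label we fix one vertex that carries it, and we write $W_{vw}$ for the corresponding entries of a matrix $W$.

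**Lemma 2.2.** *Let $G$ be the graph of a configuration with $k$ blocks.*

(i) *Given a nonnegative realization, the matrix with entry $\langle v,w\rangle/k^2$ in position $((C,v),(C',w))$ is feasible for (2) and has value $1/k$.*

(ii) *Let $W$ be feasible for (2), and put $\Delta:=k^2\langle I+2A_G,W\rangle-k$. Then $\Delta\ge0$. If $\Delta\le1$, there is an $O(\Delta^{1/4})$-realization with $\langle v,w\rangle=k^2W_{vw}$ for all labels $v,w$.*

*Proof.* (i): The matrix is doubly nonnegative and vanishes on the edges. The vectors at all the vertices sum to $ke$, and in each block their squared norms sum to $1$.

(ii): Write $k^2W$ as the Gram matrix of vectors $g_{C,v}$. Put $g_C:=\sum_{v\in C}g_{C,v}$ and $e:=\frac1k\sum_Cg_C$, so that $\|e\|=1$. Let $A_0$ be the adjacency matrix of the disjoint union of the $k$ cliques given by the blocks. Since $\sum_C\|g_C\|^2=k^2\langle I+A_0,W\rangle$, we have

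$$
\Delta=\sum_C\|g_C-e\|^2+k^2\langle2A_G-A_0,W\rangle .
$$

Here $2A_G-A_0\ge A_G$ entrywise. Hence $\Delta\ge0$, $\|g_C-e\|\le\sqrt\Delta$, and inner products along edges lie in $[0,\Delta]$. If $\Delta\le1$, then also $\|g_{C,v}\|\le\|g_C\|\le2$.

Let $v\in C\cap C'$, and put $g:=g_{C,v}$ and $g':=g_{C',v}$. The label $v$ forms an orthogonal pair with every other label of $C\cup C'$, so

$$
\|g\|^2=\langle g,g_C\rangle+O(\Delta)=\langle g,g_{C'}\rangle+O(\sqrt\Delta)=\langle g,g'\rangle+O(\sqrt\Delta).
$$

The same holds with $g$ and $g'$ exchanged, so $\|g-g'\|=O(\Delta^{1/4})$. As blocks have at most five labels, the vectors at the fixed vertices form the required realization. □

**Lemma 2.3.** *Suppose that the common labels of two configurations are exactly those of a common block $\{c,\bar c\}$. Suppose that both have nonnegative realizations with the same value $\|c\|^2=t\in(0,1)$. Then their union has a nonnegative realization that preserves the inner products within each part and satisfies*

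$$
\langle v,w\rangle=\frac{\langle v,c\rangle\langle c,w\rangle}{t}+\frac{\langle v,\bar c\rangle\langle\bar c,w\rangle}{1-t} \tag{4}
$$

*for $v$ in the first part and $w$ in the second.*

*Proof.* In both realizations, $c$ and $\bar c$ are orthogonal, have squared norms $t$ and $1-t$, and sum to $e$. Identify the two planes they span, and make the orthogonal complements of these planes perpendicular to each other. This gives (4), which is nonnegative. □

An unweighted graph contains no numerical data, so we need a device that produces a prescribed small number. We use the perfect matching constraints of $K_5$, one of the matching scenarios considered in [1].

The *ruler* $\mathcal R_\ell$ has labels $w^r_{ij}=w^r_{ji}$ $(1\le i<j\le5)$ and $\bar w^r$, for $r=1,\dots,\ell$. Its blocks are

$$
\{w^r_{12},\bar w^r\}\qquad\text{and}\qquad\{\bar w^{r-1}\}\cup\{w^r_{ij}\mid j\ne i\}\quad(i=1,\dots,5),
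$$

where $\bar w^0$ is omitted. Its orthogonal pairs are the pairs contained in blocks.

**Lemma 2.4.**

(i) *$\mathcal R_\ell$ has a nonnegative realization with rational inner products.*

(ii) *Every $\eta$-realization of $\mathcal R_\ell$ satisfies $\|w^\ell_{12}\|^2=4^{-\ell}+O(\eta)$.*

*Proof.* (i): Fix $r$ and put $t:=4^{1-r}$. Let $A_P$ be the adjacency matrix of the Petersen graph, whose vertices are the pairs $ij$ and whose edges join disjoint pairs. Its least eigenvalue is $-2$, so there are vectors $w^r_{ij}$ with Gram matrix $\frac t8(2I+A_P)$.

Each of the five sums $\sum_{j\ne i}w^r_{ij}$ has inner product $t/4$ with all ten vectors. Hence these sums equal one vector $c$, and $\|c\|^2=t$. Choose $\bar w^{r-1}$ orthogonal to the ten vectors, with squared norm $1-t$. Put

$$
e:=c+\bar w^{r-1},\qquad w^{r-1}_{12}:=c,\qquad \bar w^r:=\bar w^{r-1}+w^r_{13}+w^r_{14}+w^r_{15}.
$$

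For $r=1$ this is a nonnegative realization of $\mathcal R_1$. For $r>1$ we join it to the realization of $\mathcal R_{r-1}$ along $\{w^{r-1}_{12},\bar w^{r-1}\}$ by Lemma 2.3.

(ii): Let $\{i,j,l\}=\{3,4,5\}$. The label $w^r_{12}$ shares a block with each of $\bar w^{r-1}$, $w^r_{1i}$ and $w^r_{2i}$. Taking its inner product with the sum of block $i$ gives

$$
\langle w^r_{12},e\rangle=\langle w^r_{12},w^r_{ij}\rangle+\langle w^r_{12},w^r_{il}\rangle+O(\eta).
$$

These three equations imply $\langle w^r_{12},e\rangle=2\langle w^r_{12},w^r_{34}\rangle+O(\eta)$. The same argument applies to any two disjoint pairs, in either order. Since the Petersen graph is connected, the ten numbers $\langle w^r_{ij},e\rangle$ agree up to $O(\eta)$.

Put $m_r:=\langle w^r_{12},e\rangle$ and $m_0:=1$. Then

$$
4m_r=1-\langle\bar w^{r-1},e\rangle+O(\eta)=m_{r-1}+O(\eta),
$$

where $\bar w^0:=0$. The errors sum geometrically, so $m_\ell=4^{-\ell}+O(\eta)$. Finally, the block $\{w^\ell_{12},\bar w^\ell\}$ gives $\|w^\ell_{12}\|^2=m_\ell+O(\eta)$. □

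## 3 An embedding algorithm for the conic system

We will store the variables of (1) in the cells of a rectangular array. A constant number of labels will suffice to make two rows of the array agree in any chosen set of columns, and likewise for two columns. The next lemma shows that few such comparisons can impose an arbitrary pattern of equalities on the cells.

Recall that two vertices of the Cartesian product $G_1\square G_2$ are adjacent when they agree in one coordinate and are adjacent in the other. We use two classical facts (see [9]).

- For $w$ a power of two, the Beneš network has $w$ inputs, $w$ outputs and $O(w\log w)$ vertices and edges. Every bijection from inputs to outputs is realized by vertex-disjoint paths, which can be found in $O(w\log w)$ operations.
- An $h$-regular bipartite multigraph is a union of $h$ perfect matchings. If $h$ is a power of two, repeated halving along Euler tours finds them in nearly linear time.

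The division into three stages below is standard in routing on product networks [2].

**Lemma 3.1.** *Let $q\ge16$ be a power of two. There are graphs $G_1,G_2$, without isolated vertices and with $O(q\sqrt{\log q})$ vertices and edges, with the following property. Each $G_i$ has a set $Q_i$ of $q$ pairwise nonadjacent vertices, called terminals. For every partition of $Q_1\times Q_2$, there are vertex-disjoint cycles in $G_1\square G_2$, one for each class, each meeting $Q_1\times Q_2$ exactly in its class. They can be found in $\tilde O(q^2)$ operations.*

*Proof.* Let $h$ be the power of two with $\sqrt{\log_2q}\le h<2\sqrt{\log_2q}$, and put $w:=q/h$. We define two graphs, each with $q$ entrances and $q$ exits.

- In $P$, the entrances and the exits are each divided into $w$ groups of size $h$. Those in group $g$ are joined to input $g$ and to output $g$, respectively, of one Beneš network.
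- In $F$, entrance $c$ is joined to exit $c$ by $h$ paths of length two, with middle vertices $(c,1),\dots,(c,h)$.

Both have $O(qh+w\log w)=O(q\sqrt{\log q})$ vertices and edges.

Suppose that a permutation $\psi_c$ of $\{1,\dots,q\}$ is given for each $c$. We construct disjoint paths in $P\square F$ from (entrance $i$, entrance $c$) to (exit $\psi_c(i)$, exit $c$).

For fixed $c$, the pairs (group of $i$, group of $\psi_c(i)$) form an $h$-regular bipartite multigraph. Split it into $h$ perfect matchings. If $i$ belongs to matching $t$, its path first changes the second coordinate to $(c,t)$. It then crosses the copy $P\times\{(c,t)\}$, and finally changes the second coordinate to exit $c$. Each copy of $P$ has to realize only one perfect matching of the groups, so the paths can be chosen disjoint.

Let $G_1$ be the cyclic concatenation of $P,F,P$, and let $G_2$ be that of $F,P,F$. The exits of each piece are identified with the entrances of the next. The terminals are the entrances of the first piece. The products of corresponding pieces form three stages, which permute a $q\times q$ array within columns, within rows, and within columns again.

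Every permutation of the array is such a product. Indeed, split the $q$-regular multigraph of pairs (source column, target column) into $q$ perfect matchings, and send the elements of matching $t$ through row $t$.

Each inner vertex of a path has a coordinate that is a middle vertex of the copy of $F$ belonging to its stage. Thus it is not in $Q_1\times Q_2$, and no other stage uses it. To finish, route a permutation whose cycles are the given classes. □

The semidefinite variable is represented by four indices for each of its rows. Define

$$
U:=\{1,\dots,n\}\times\{1,2,3,4\},\qquad o:=(1,1)\in U,\qquad\omega:=(1,1,-1,-1)^T,\qquad E:=I_n\otimes\omega .
$$

We will have $X=E^TYE$ for a matrix $Y$ indexed by $U$, and $Y_{oo}$ will stand for the constant $1$.

**The embedding algorithm**

**Step 1 (additions).** Take $Y_{uv}$ $((u,v)\in U\times U)$ and $x_1,\dots,x_p$ as input variables. In equation $i$ of (1), replace $X$ by $E^TYE$ and $b_i$ by $b_iY_{oo}$. Without collecting terms, move terms across so that both sides have the form $\sum_t c_tz_t$ with positive integers $c_t$.

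Let $\lambda$ be the number of binary digits of $M_i$. Evaluate each side by Horner's rule, as follows. Start from $Y_{oo}$. For $r=0,\dots,\lambda-1$, add one at a time those $z_t$ for which digit $r$ of $c_t$ is $1$, and then halve. The result is $2^{-\lambda}(Y_{oo}+\sum_tc_tz_t)$.

Introduce a variable for each intermediate result. Every operation, including halving, becomes an equation $z+z'=z''$, which we call an *addition*. Equate the results $z,z'$ of the two sides by the additions $z+z'=z''$ and $z+z=z''$, with $z''$ new.

**Step 2 (layout).** Let $q\ge16n$ be the least power of two for which $q\lfloor(q-4n)/3\rfloor$ is at least $p$ plus the number of additions. Take $G_1,G_2$ from Lemma 3.1. Call their vertex sets $V_1$ (*rows*) and $V_2$ (*columns*), and call the elements of $V_1\times V_2$ *cells*. Write variables in the cells of $Q_1\times Q_2$ as follows.

- Choose distinct terminal rows $\rho(u)$ for $u\in U$, and distinct terminal columns $\kappa(v,a)$ for $v\in U$ and $1\le a\le4$. For $u=(i,a)$, write $Y_{uv}$ in cell $(\rho(u),\kappa(v,a))$.
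- Form disjoint ordered triples from the other terminal rows. Give each addition $z+z'=z''$ its own pair of a triple and a terminal column, and write $z,z',z''$ in those three cells.
- Write each $x_j$ in one further unused cell, its *home cell*.

Partition $Q_1\times Q_2$ according to the variable written, with empty cells as singletons. Compute the cycles of Lemma 3.1.

**Step 3 (switches).** Let $V$ be the disjoint union of $U$, $V_1$ and $V_2$. A *switch* is a triple $s=(S,j,T)$ with $S,T\subseteq V$ and $j\in V$. A symmetric matrix $\Gamma$ indexed by $V$ *obeys* $s$ if

$$
\Gamma_{lS}:=\sum_{i\in S}\Gamma_{li}=\Gamma_{lj}\qquad\text{for all }l\in T. \tag{5}
$$

Create the following switches.

- (S1) For each edge $ij$ of $G_1$, the switch $(\{i\},j,T)$, where $T$ is the set of columns $l$ such that a cycle uses the edge between $(i,l)$ and $(j,l)$. Do likewise for each edge of $G_2$, with rows and columns exchanged.
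- (S2) For each triple $(i,i',j)$, the switch $(\{i,i'\},j,T)$, where $T$ is the set of columns in which the triple holds an addition.
- (S3) For each $u=(i,a)\in U$, the switch $(\{u\},\rho(u),\{\kappa(v,a)\mid v\in U\})$.
- (S4) For each $v\in U$ and each $a$, the switch $(\{v\},\kappa(v,a),\{(i,a)\mid1\le i\le n\})$.

**Step 4 (graph).** The *main configuration* has labels $y_l$ $(l\in V)$, a label $\bar y$, and labels $\alpha_s,\beta_s,\gamma_s$ for each switch $s=(S,j,T)$. Its blocks are $\{y_o,\bar y\}$ and, for each switch,

$$
\{y_i\mid i\in S\}\cup\{\alpha_s,\gamma_s\},\qquad\{y_j,\beta_s,\gamma_s\}. \tag{6}
$$

Its orthogonal pairs are those contained in blocks, together with $\{\alpha_s,y_l\}$ and $\{\beta_s,y_l\}$ for $l\in T$.

Put $\ell:=\lceil c_0\log\sigma\rceil$ and $\tau:=4^{-\ell}$, where $c_0$ is an absolute constant fixed in the proof of Lemma 4.5. Attach the ruler $\mathcal R_\ell$ by identifying $w^\ell_{12}$ with $y_o$ and $\bar w^\ell$ with $\bar y$. Output the graph $G$ of the resulting configuration and its number $k$ of blocks.

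Step 1 produces $O(\sigma)$ additions, so $q=O(\sqrt\sigma)$. There are $O(q\sqrt{\log q})$ switches, and the sets $T$ affect only the edges of $G$. Hence $G$ has $N=O(\sqrt{\sigma\log\sigma})$ vertices, and the algorithm takes $\tilde O(\sigma)$ operations.

For a symmetric matrix $W$ of order $N$, let $\Gamma(W)$ be the matrix with entries $k^2W_{y_ly_{l'}}/\tau$ for $l,l'\in V$. We define the linear map $\pi(W)=(X,x)$ by

$$
X:=E^T\,\Gamma(W)_{UU}\,E,\qquad x_j:=\text{the entry of }\Gamma(W)\text{ at the home cell of }x_j. \tag{7}
$$

## 4 Analysis of the embedding

We first show that a matrix whose value is close to $1/k$ gives an approximate solution of (1).

**Lemma 4.1.** *If $W$ is feasible for (2) with value at most $1/k+\delta$, then $\operatorname{res}(\pi(W))\le\sigma^{O(1)}\delta^{1/4}$.*

*Proof.* The entries of $W$ lie in $[0,1]$, so the residual is always at most $\sigma^{O(1)}$. We may therefore assume that $k^2\delta\le1$. Lemma 2.2 gives an $\eta$-realization with $\eta=O((k^2\delta)^{1/4})$ in which the vectors $y_l$ have Gram matrix $\tau\Gamma$, where $\Gamma:=\Gamma(W)$.

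Subtracting the two block sums in (6) gives

$$
\Big\|\sum_{i\in S}y_i-y_j+\alpha_s-\beta_s\Big\|\le2\eta .
$$

Taking inner products with $y_l$ for $l\in T$, we see that every equation (5) holds with error at most $6\eta/\tau$. By Lemma 2.4, $\Gamma_{oo}=1+O(\eta/\tau)$.

Give $Y_{uv}$ the value $\Gamma_{uv}$, give $x_j$ the value in (7), and give every other variable the value of $\Gamma$ at one of its cells. By (S4) and (S3), the value of $Y_{uv}$ for $u=(i,a)$ is within $12\eta/\tau$ of the entry at $(\rho(u),\kappa(v,a))$. By (S1), the entries along any one cycle agree up to $O(N^2\eta/\tau)$. By (S2), every addition therefore holds with error $O(N^2\eta/\tau)$.

In Horner's rule these errors at most add up. Since $2^\lambda\le2M_i$, we obtain $\operatorname{res}(\pi(W))=O(\sigma N^2\eta/\tau)$. □

For the converse, fix a unit solution $(X,x)$. We have to construct a nonnegative realization. The difficulty is that $X$ may be singular, and then the other entries of the Gram matrix must respect its kernel.

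Call a vector $z$, whose index set contains $U$, *balanced* if $E^Tz_U=0$. The orthogonal projector onto the balanced vectors of $\mathbb R^U$ is $\Pi:=I_n\otimes(I_4-\omega\omega^T/4)$. We will extend the Gram matrix only by balanced columns, using the following lemma.

**Lemma 4.2.** *Let $P$ be an orthogonal projector and let $t>0$. If $M\succeq tP$, $PB=B$ and $C\succeq(t/2+2\|B\|^2/t)I$, then*

$$
\begin{pmatrix}M&B\\B^T&C\end{pmatrix}\succeq\frac t2\begin{pmatrix}P&0\\0&I\end{pmatrix}.
$$

*Proof.* Use $2|z^TBw|=2|(Pz)^TBw|\le\frac t2\|Pz\|^2+\frac2t\|B\|^2\|w\|^2$. □

**Lemma 4.3.** *There are an integer $K=\sigma^{O(1)}$, depending only on $\sigma$, and a nonnegative matrix*

$$
\Gamma=\begin{pmatrix}Y&0&B\\0&KI&Z\\B^T&Z^T&KI\end{pmatrix},
$$

*indexed by $U,V_1,V_2$ and depending affinely on $(X,x)$, with the following properties.*

(i) *$Y$ has unit diagonal and entries in $[1/2,1]$, and $E^TYE=X$. The entry of $Z$ at the home cell of $x_j$ is $x_j$.*

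(ii) *The columns of $B$ are balanced. Only the columns $\kappa(v,a)$ are nonzero, and $B_{u,\kappa(v,a)}\le Y_{uv}$.*

(iii) *$\Gamma$ obeys all switches.*

(iv) *The off-diagonal entries of $\Gamma$ are at most $K/3$, and $\Gamma\succeq\frac18(\Pi\oplus I)$.*

*Proof.* (i): Let $D$ be diagonal with $D_{ii}=1-X_{ii}\ge0$, and put

$$
Y:=\tfrac1{16}\big(12J+4\Pi+X\otimes\omega\omega^T+D\otimes J_4\big).
$$

Then $Y\succeq\Pi/4$ and $E^TYE=X$. The entry of $16Y$ at $((i,a),(j,b))$ equals

- $16$ on the diagonal,
- $12+(1-\omega_a\omega_b)(1-X_{ii})\in[12,14]$ if $i=j$ and $a\ne b$, and
- $12+\omega_a\omega_bX_{ij}\in[11,13]$ if $i\ne j$.

Evaluate the variables of Step 1 at the inputs $(Y,x)$. Their values are linear in $(Y,x)$, nonnegative and $O(\sigma)$, and they satisfy all additions. On the cycle of each variable, let $Z$ equal the value of that variable. Let $Z$ vanish elsewhere.

(ii): Define the nonzero columns of $B$ by

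$$
B_{(i,b),\kappa(v,a)}:=\begin{cases}Y_{(i,a),v}&\text{if }b=a,\\ 0&\text{if }b\ne a\text{ and }\omega_b=\omega_a,\\ \frac12Y_{(i,a),v}&\text{if }\omega_b\ne\omega_a.\end{cases}
$$

These columns are balanced. The inequality holds because the entries of $Y$ lie in $[1/2,1]$.

(iii): The definition of $Z$ gives (S1) and (S2). For $u=(i,a)$ we have $Y_{uv}=B_{u,\kappa(v,a)}=Z_{\rho(u),\kappa(v,a)}$, which gives (S4) and (S3).

(iv): Both $\|B\|$ and $\|Z\|$ are at most $\sigma^{O(1)}$. Choose $K$ large enough and apply Lemma 4.2 with $P=\Pi$ and $t=1/4$. □

In particular, $\Gamma_{ll'}\le\Gamma_{ll}\le K$ for all $l,l'\in V$. The next lemma supplies the inner products of the switch vectors with the vectors $y_l$.

**Lemma 4.4.** *For each switch $s=(S,j,T)$ there is a balanced vector $\phi^s\in\mathbb R^V_+$, depending affinely on $(X,x)$, that vanishes on $S\cup T$ and satisfies*

$$
\Gamma_{lj}\le\phi^s_l+\Gamma_{lS}\le\Gamma_{ll}\qquad(l\in V). \tag{8}
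$$

*Equality holds on the left for $l\in T\cup\{j\}$, and on the right for $l\in S\cup\{j\}$.*

*Proof.* Put $\hat T:=U$ for type (S4), and $\hat T:=T$ for the other types. In all cases $T\subseteq\hat T$ and $j\notin U\cup S\cup\hat T$. Define

$$
\phi^s_l:=\begin{cases}0&\text{if }l\in S\cup\hat T,\\K-\Gamma_{jS}&\text{if }l=j,\\ \Gamma_{lj}&\text{otherwise.}\end{cases}
$$

This vector is nonnegative. Its restriction to $U$ is a column of $B$ if $s$ comes from an edge of $G_2$, and is zero otherwise. Hence it is balanced. Write $\chi_l$ for the middle term of (8).

- If $l=j$, then $\chi_l=K=\Gamma_{jj}$.
- If $l\in S$, then $\chi_l=\Gamma_{ll}\ge\Gamma_{lj}$. For (S2) we use that $\Gamma$ vanishes between distinct elements of $V_1$.
- If $l\in T$, then $\chi_l=\Gamma_{lj}\le\Gamma_{ll}$ by (5).
- If $l\in\hat T\setminus T$, then $S=\{v\}$, $j=\kappa(v,a)$ and $\chi_l=Y_{lv}$. Thus (8) follows from Lemma 4.3 (i) and (ii).

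In the remaining case, $\chi_l=\Gamma_{lj}+\Gamma_{lS}\ge\Gamma_{lj}$ is a sum of at most three off-diagonal entries. If $l\notin U$, it is at most $K=\Gamma_{ll}$. If $l\in U$, the switch is not of type (S4). Since terminals are pairwise nonadjacent, at most one element of $S\cup\{j\}$ then lies in $U\cup Q_2$. So the sum has at most one nonzero term, and $\chi_l\le\Gamma_{ll}$. □

**Lemma 4.5.** *If $c_0$ is large enough, the main configuration has a nonnegative realization in which the vectors $y_l$ have Gram matrix $\tau\Gamma$. All its inner products depend affinely on $(X,x)$.*

*Proof.* Let $\Phi$ be the matrix with columns $\phi^s$. Define

$$
M:=\begin{pmatrix}\Gamma&\Phi\\ \Phi^T&L(I+J)\end{pmatrix},\qquad d:=\operatorname{diag}M,\qquad\hat M:=\begin{pmatrix}M&d\\d^T&1/\tau\end{pmatrix}.
$$

The columns of $\Phi$ are balanced and have entries in $[0,K]$. By Lemma 4.2, there is an integer $L=\sigma^{O(1)}$, depending only on $\sigma$, with $L\ge18K$ and $M\succeq\frac1{16}(\Pi\oplus I)$.

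The vector $d$ is balanced because $Y$ has unit diagonal. By Lemma 4.2 again, we can fix $c_0$ so that $\hat M\succeq0$ and $1/\tau\ge5L$.

Let $y_l$, $\alpha_s$ and $e$ be vectors with Gram matrix $\tau\hat M$. Then $\|e\|=1$. Put

$$
c_s:=\alpha_s+\sum_{i\in S}y_i,\qquad\beta_s:=c_s-y_j,\qquad\gamma_s:=e-c_s,\qquad\bar y:=e-y_o .
$$

Every block then sums to $e$. It remains to check orthogonality and signs. We write $[v,w]:=\langle v,w\rangle/\tau$.

*Pairs that contain some $y_l$.* We have $[y_l,y_{l'}]=\Gamma_{ll'}$ and

$$
\begin{aligned}
[y_l,\alpha_s]&=\phi^s_l,&[y_l,\beta_s]&=\phi^s_l+\Gamma_{lS}-\Gamma_{lj},\\
[y_l,\gamma_s]&=\Gamma_{ll}-\phi^s_l-\Gamma_{lS},\qquad&[y_l,\bar y]&=\Gamma_{ll}-\Gamma_{lo}.
\end{aligned}
$$

By Lemmas 4.3 and 4.4, these numbers are nonnegative and vanish on all orthogonal pairs.

*The other orthogonal pairs.* We have $[\alpha_s,\gamma_s]=2L-2L-\sum_{i\in S}\phi^s_i=0$. Thus $\gamma_s$ is orthogonal to $\alpha_s$ and to $y_l$ for $l\in S\cup\{j\}$. It is therefore also orthogonal to $\beta_s$.

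*The other signs.* Each $v\in\{\alpha_s,\beta_s,c_s\}$ differs from $\alpha_s$ by a signed sum of at most three vectors $y_l$. The rows of $\hat M$ indexed by $V$ have entries in $[0,K]$. Hence, for $w\in\{\alpha_{s'},\beta_{s'},c_{s'}\}$,

$$
\big|[v,w]-[\alpha_s,\alpha_{s'}]\big|\le15K,\qquad\big|[v,e]-2L\big|\le3K,\qquad\big|[v,y_o]\big|\le4K.
$$

Here $[\alpha_s,\alpha_{s'}]$ is $2L$ if $s=s'$ and $L$ otherwise. It follows that

$$
[v,w]\ge L-15K,\qquad[v,\bar y]\ge2L-7K,\qquad[v,\gamma_{s'}]\ge L-18K\quad(s'\ne s),
$$

and these bounds are nonnegative. Finally, the product $[\cdot,\cdot]$ of any two vectors among the $\gamma_s$ and $\bar y$ is at least $1/\tau-2(2L+3K)-4K\ge0$. □

Combining the lemmas, we obtain the main theorem.

**Theorem 4.6.** *There is an absolute constant $c$ with the following property. Given a system (1) of size $\sigma$, the embedding algorithm constructs in $\tilde O(\sigma)$ operations a graph $G$ on*

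$$
N=O\big(\sqrt{\sigma\log\sigma}\big)
$$

*vertices and an integer $k\le N$. The linear map $\pi$ in (7) and an affine map $\Lambda$, both computable in $\tilde O(\sigma)$ operations, satisfy the following.*

(i) *$\mu(G)\ge1/k$ and $\pi(\mathcal D^N)\subseteq\mathcal S^n_+\times\mathbb R^p_+$.*

(ii) *For every unit solution $(X,x)$, the matrix $\Lambda(X,x)$ is feasible for (2), has value $1/k$, and satisfies $\pi(\Lambda(X,x))=(X,x)$.*

(iii) *Every feasible $W$ with value at most $1/k+\delta$ satisfies $\operatorname{res}(\pi(W))\le\sigma^c\delta^{1/4}$.*

*Proof.* The size of $G$ and the cost of constructing it were found in Section 3. Assertion (i) follows from Lemma 2.2 and (7). Assertion (iii) is Lemma 4.1.

For (ii), the realization of Lemma 4.5 has $\|y_o\|^2=\tau=4^{-\ell}$. By Lemmas 2.3 and 2.4, it can be joined to a fixed nonnegative realization of the ruler. Let $\Lambda(X,x)$ be the matrix given by Lemma 2.2 (i). By (4) it is affine in $(X,x)$, and by Lemma 4.3 (i) its image under $\pi$ is $(X,x)$. Each of its entries is obtained in $O(1)$ operations from $\hat M$ and the Gram matrix of the ruler. □

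**Corollary 4.7.** *Suppose that every solution of (1) is a unit solution. Then (1) is feasible if and only if $\mu(G)=1/k$. In that case its solution set is the image under $\pi$ of the optimal set of (2).*

*Proof.* The minimum in (2) is attained, since the feasible set is compact. Apply Theorem 4.6 with $\delta=0$. □

The map $\pi$ reads every $x_j$ from one entry of $W$, with a common factor. For such maps, even the logarithm in Theorem 4.6 is necessary.

**Proposition 4.8.** *There are feasible systems (1) of arbitrarily large size $\sigma$, with only unit solutions, that have the following property. Suppose that the solution set is the image of the optimal set of a problem (2) under a linear map that reads every $x_j$ from one entry of $W$, with a common factor. Then $N=\Omega(\sqrt{\sigma\log\sigma})$.*

*Proof.* Let $t$ be large. For a graph on $\{1,\dots,t^2\}$ with $t^3$ edges, consider the system with $n=1$ and equations

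$$
X=0,\qquad x_i+x_i'=1\ \text{ for each vertex }i,\qquad x_i+x_j+x_{ij}=1\ \text{ for each edge }ij .
$$

Its size is $\Theta(t^3)$. The projection of its solution set onto $(x_1,\dots,x_{t^2})$ determines the edge set. The number of different projections is therefore

$$
\binom{t^2(t^2-1)/2}{t^3}\ge(t/4)^{t^3}.
$$

Suppose that all these systems are represented with at most $N$ vertices. Each projection is determined by the representing graph and a list of $t^2$ entries, since the common factor is fixed by $\max x_1=1$. Hence $N2^{N^2}N^{2t^2}\ge(t/4)^{t^3}$, which gives $N^2=\Omega(t^3\log t)$. □

## 5 Complexity of DNN optimization

We compare two tasks, each with an accuracy $\epsilon\in(0,1/2)$.

**Task A.** Given (1), return $(X,x)\in\mathcal S^n_+\times\mathbb R^p_+$ with $\operatorname{res}(X,x)\le\epsilon$, or report correctly that there is no unit solution.

**Task B.** Given $G$, return a feasible solution of (2) with value at most $\mu(G)+\epsilon$.

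**Theorem 5.1.** *For every $\gamma\ge1$, the following are equivalent.*

(i) *Task A can be solved in $O\big(\sigma^\gamma\log^{O(1)}(\sigma/\epsilon)\big)$ operations.*

(ii) *Task B can be solved in $O\big(N^{2\gamma}\log^{O(1)}(N/\epsilon)\big)$ operations.*

*Proof.* (ii) ⇒ (i): Construct $G$ as in Theorem 4.6, and solve Task B with accuracy $\delta:=(\epsilon/\sigma^c)^4$. If the resulting $W$ has value at most $1/k+\delta$, return $\pi(W)$. Otherwise $\mu(G)>1/k$, so there is no unit solution. The cost is as stated because $N^2=O(\sigma\log\sigma)$.

(i) ⇒ (ii): Let $\eta=2^{-t}$ be the largest power of two with $(2N^2+3)\eta\le\epsilon$. For a multiple $\lambda\in[0,1]$ of $\eta$, consider the symmetric cone representation

$$
X_{ij}=x_{ij}\ \ (1\le i,j\le N),\qquad\langle J,X\rangle=1,\qquad2^t\big(\langle I+2A_G,X\rangle+x_0\big)=2^t\lambda .
$$

It has size $O(tN^2)$, and it has a unit solution exactly when $\lambda\ge\mu(G)$.

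Since $0<\mu(G)\le1$, bisection with $O(t)$ calls to Task A finds a point of residual at most $\eta$ for some $\lambda\le\mu(G)+\eta$. At this point,

$$
X+\eta J\in\mathcal D^N,\qquad\langle J,X+\eta J\rangle\ge1,\qquad\langle I+2A_G,X+\eta J\rangle\le\mu(G)+(2N^2+3)\eta .
$$

Dividing $X+\eta J$ by the sum of its entries solves Task B. □

Thus any exponent attained by a direct DNN method is also attained by a general method applied to the symmetric cone representation. The embedding also explains the difficulty with the dual cone noted in [10].

**Corollary 5.2.** *Let $G$, $k$ and $c$ be as in Theorem 4.6. Put $\delta:=(\epsilon/\sigma^c)^4$ and*

$$
\Sigma:=I+2A_G-(1/k+\delta/2)J .
$$

*Let $\Sigma'$ be any symmetric matrix whose entries differ from those of $\Sigma$ by less than $\delta/2$.*

(i) *If (1) has a unit solution, then $\Sigma'\notin(\mathcal D^N)^*$.*

(ii) *If no point of $\mathcal S^n_+\times\mathbb R^p_+$ has residual at most $\epsilon$, then $\Sigma'\in(\mathcal D^N)^*$.*

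*Proof.* The feasible set of (2) generates $\mathcal D^N$, and its members have nonnegative entries that sum to $1$. The minimum of $\langle\Sigma',W\rangle$ over this set therefore differs from $\mu(G)-1/k-\delta/2$ by less than $\delta/2$. By Theorem 4.6, $\mu(G)=1/k$ in case (i), and $\mu(G)>1/k+\delta$ in case (ii). □

We now turn to a single step of a barrier method. The Hessian $H(W)$ of (3), acting on symmetric matrices, defines the local norm

$$
\|D\|_W^2:=\langle D,H(W)D\rangle=\|W^{-1/2}DW^{-1/2}\|_F^2+\sum_{i,j}(D_{ij}/W_{ij})^2 .
$$

We have $W\pm D\in\mathcal D^N$ exactly when all eigenvalues of $W^{-1/2}DW^{-1/2}$ and all ratios $D_{ij}/W_{ij}$ lie in $[-1,1]$. This gives the familiar implications (cf. [12])

$$
\|D\|_W\le1\ \Longrightarrow\ W\pm D\in\mathcal D^N\ \Longrightarrow\ \|D\|_W\le2N . \tag{9}
$$

**Theorem 5.3.** *Let $A\xi=b$ be a system of linear equations with integer data of absolute value at most $R\ge1$. Suppose that it has a solution with $\|\xi\|_\infty\le R$. Let $\sigma\ge2$ bound the number of unknowns plus the total number of binary digits of the nonzero data.*

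*Given $R$ and $\epsilon\in(0,1/2)$, one can construct in $\tilde O(\sigma)+O(\log(R/\epsilon))$ operations a point $\bar W\in\operatorname{int}\mathcal D^N$, with $N=O(\sqrt{\sigma\log\sigma})$, and a symmetric matrix $C$ with the following properties.*

(i) *Their entries are rationals with $O\big(\log^{O(1)}(R\sigma/\epsilon)\big)$ digits.*

(ii) *Let $D^*:=H(\bar W)^{-1}C$. From any symmetric $D$ with*

$$
\|D-D^*\|_{\bar W}\le\tfrac12\|D^*\|_{\bar W},
$$

*one obtains in $O(\sigma)$ operations a vector $\tilde\xi$ with $\|A\tilde\xi-b\|_\infty\le\epsilon$.*

*Proof.* Apply Theorem 4.6 to the homogeneous system

$$
A(x^+-x^-)-b(t^+-t^-)=0,\qquad(x^+,x^-,t^+,t^-)\ge0,
$$

with $n=1$ and $X$ unused. Its size is $O(\sigma)$. Let $\xi(W)$ and $t(W)$ be the values of $x^+-x^-$ and $t^+-t^-$ at $\pi(W)$. Define $C$ by $\langle C,W\rangle=t(W)$.

Setting $X=0$ and all other variables to $1/2$ gives a unit solution. Let $W^0$ be its image under $\Lambda$, and put

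$$
\bar W:=W^0+\delta(I+J)\in\operatorname{int}\mathcal D^N,
$$

where $0<\delta\le1/(2N^2)$ is chosen below. Then $1\le\langle J,\bar W\rangle\le2$. The nonnegative variables are read from off-diagonal entries with a common factor, so $\xi(\bar W)=0$ and $t(\bar W)=0$.

We first bound $\|D^*\|_{\bar W}$ from below. Let $\xi$ be the assumed solution. Adding $\pm(\xi,1)/(2R)$ to $(x^+,t^+)$ gives two more unit solutions. Since $\Lambda$ is affine, there is a matrix $D^0$ with $W^0\pm D^0\in\mathcal D^N$ and $t(D^0)=1/(2R)$. Then $\bar W\pm D^0\in\mathcal D^N$, and (9) gives

$$
\|D^*\|_{\bar W}\ge\frac{\langle C,D^0\rangle}{\|D^0\|_{\bar W}}\ge\frac1{4RN}.
$$

Now let $D$ be as in (ii). Then $\|D\|_{\bar W}\le\frac32\|D^*\|_{\bar W}$ and $t(D)=\langle D^*,H(\bar W)D\rangle\ge\frac12\|D^*\|^2_{\bar W}$. Hence the matrix $W:=\bar W+D/(3\|D^*\|_{\bar W})$ satisfies

$$
\|W-\bar W\|_{\bar W}\le\frac12,\qquad t(W)\ge\frac1{24RN}. \tag{10}
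$$

By (9), both $2W-\bar W$ and $3\bar W-2W$ lie in $\mathcal D^N$. Thus $W\in\mathcal D^N$ and $1/2\le\langle J,W\rangle\le3$.

The matrix $\Sigma_0:=I+2A_G-J/k$ lies in $(\mathcal D^N)^*$ and is orthogonal to $W^0$. Therefore

$$
\langle\Sigma_0,W\rangle\le\tfrac32\langle\Sigma_0,\bar W\rangle=\tfrac32\delta\langle\Sigma_0,I+J\rangle\le3N^2\delta .
$$

So $W/\langle J,W\rangle$ is feasible for (2) with value at most $1/k+6N^2\delta$. Theorem 4.6 (iii) gives

$$
\|A\xi(W)-b\,t(W)\|_\infty\le R\sigma^{O(1)}\delta^{1/4}.
$$

We return $\tilde\xi:=\xi(D)/t(D)$, which equals $\xi(W)/t(W)$. By (10), $\|A\tilde\xi-b\|_\infty\le R^2\sigma^{O(1)}\delta^{1/4}$. This is at most $\epsilon$ for a power of two $\delta$ with $\log(1/\delta)=O(\log(R\sigma/\epsilon))$.

Assertion (i) follows from the formulas for $\Lambda$. Each use of Horner's rule involves $O(\log 2R)$ halvings, the numbers $K$, $L$ and $1/\tau$ are $\sigma^{O(1)}$, and the ruler has $O(\log\sigma)$ levels. □

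For a single constraint with coefficient matrix $C$, the direction $d^r$ in the feasibility step of [10] is a multiple of $D^*$. For the barrier $-\log\det W$ alone, the corresponding direction is $WCW$, which costs $O(N^3)$ operations. By Theorem 5.3, attaining that cost for (3) at every interior point would solve all the sparse linear systems above in $\sigma^{3/2}\log^{O(1)}(R\sigma/\epsilon)$ operations. We know of no such method.

## 6 Concluding remarks

We have shown that a DNN problem with one equality constraint and order $O(\sqrt{\sigma\log\sigma})$ can encode any system (1) of size $\sigma$ whose solutions are bounded by one. For high accuracy and in the worst case, a direct treatment of the cone can therefore improve the complexity exponent only by improving it for general systems as well.

Several questions remain. First, our graphs and the point $\bar W$ are specially constructed. The results leave room for large savings on structured instances, at moderate accuracy, or along the path of a particular algorithm.

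Second, $\sigma$ counts $n^2$ for one semidefinite block. We do not know whether many blocks of orders $n_i$ can be embedded at a cost governed by $\sum_in_i^2$ rather than $(\sum_in_i)^2$.

Third, it would be interesting to know whether the DNN relaxation of the quadratic assignment problem, which motivated [10, 14], admits an equally economical embedding.

## References

[1] A. Acín, T. Fritz, A. Leverrier and A. B. Sainz, A combinatorial approach to nonlocality and contextuality, *Communications in Mathematical Physics*, vol. 334, pp. 533–628, 2015.

[2] M. Baumslag and F. Annexstein, A unified framework for off-line permutation routing in parallel networks, *Mathematical Systems Theory*, vol. 24, pp. 233–251, 1991.

[3] A. Bhardwaj, C. Chen and V. Narayanan, Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations, arXiv:2609.36827, 2026.

[4] E. de Klerk and D. V. Pasechnik, Approximation of the stability number of a graph via copositive programming, *SIAM Journal on Optimization*, vol. 12, pp. 875–892, 2002.

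[5] J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization*, vol. 17, pp. 806–821, 2006.

[6] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, *Journal of the ACM*, vol. 43, pp. 268–292, 1996.

[7] J. Gouveia, R. Z. Robinson and R. R. Thomas, Polytopes of minimum positive semidefinite rank, *Discrete & Computational Geometry*, vol. 50, pp. 679–699, 2013.

[8] R. Kyng and P. Zhang, Hardness results for structured linear systems, *Proceedings of FOCS 2017*; arXiv:1705.02944.

[9] F. T. Leighton, *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*, Morgan Kaufmann, 1992.

[10] Y. Matsukawa and A. Yoshise, A primal barrier function Phase I algorithm for nonsymmetric conic optimization problems, Discussion Paper, Department of Social Systems and Management, University of Tsukuba, 2011.

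[11] D. Průša and T. Werner, Solving LP relaxations of some NP-hard problems is as hard as solving any linear program, *SIAM Journal on Optimization*, vol. 29, pp. 1745–1771, 2019.

[12] J. Renegar, *A Mathematical View of Interior-Point Methods in Convex Optimization*, MPS-SIAM Series on Optimization, 2001.

[13] A. Schrijver, A comparison of the Delsarte and Lovász bounds, *IEEE Transactions on Information Theory*, vol. 25, pp. 425–429, 1979.

[14] A. Yoshise and Y. Matsukawa, On optimization over the doubly nonnegative cone, *Proceedings of 2010 IEEE Multi-conference on Systems and Control*, pp. 13–19, 2010.
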